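# Estimating a shared subspace in one shot: the price of the unique components

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Joint and Individual Variation Explained (JIVE) model, $K$ noisy matrices with $n$ rows share an $r$-dimensional column space, and each also has an $s$-dimensional unique one. Yang and Ma showed that, for small noise and well-misaligned unique subspaces, the AJIVE method finds the shared subspace as accurately as if the unique ones were absent. They also noted that AJIVE works in one shot, which suits distributed and private data. We determine how far any method can combine these two properties.

Let $\varepsilon$ be the accuracy of a single SVD. We prove that a one-shot protocol with the optimal error $\varepsilon/\sqrt K$ must send order $n(r+s\log(1/\varepsilon))$ bits per matrix. For $s\gtrsim r$ this is the length of AJIVE's own message. Under local privacy we find the required number of matrices up to a constant factor. The leading error is proportional to $\varepsilon$ when $s=0$, proportional to $\sqrt\varepsilon$ when $s=1$, and independent of $\varepsilon$ when $s\ge2$. An interactive protocol keeps the factor $\varepsilon$ for every $s$. The matching upper bounds hold down to AJIVE's non-diminishing error $\varepsilon^2$.

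## 1 Introduction

Related datasets are often held by different parties, who want to learn what their data have in common without handing them over. The JIVE model of Lock et al. [LHMN13] and its federated relative, personalized PCA [SK24], formalize the common part. Party $k$ holds

$$A_k=U^\star V_k^{\star\top}+U_k^\star W_k^{\star\top}+E_k\in\mathbb R^{n\times d},\qquad 1\le k\le K.\tag{1}$$

Here $U^\star$ spans an $r$-dimensional shared subspace, $U_k^\star$ spans an $s$-dimensional unique subspace, and $E_k$ is noise.

In AJIVE [FJHM18], each party computes its leading $(r+s)$-dimensional singular subspace, and a server extracts the directions common to these subspaces. Let $\varepsilon$ be the accuracy of one such SVD. For well-misaligned unique subspaces, Yang and Ma [YM25] bound the error of AJIVE by $\varepsilon/\sqrt K+\varepsilon^2$ up to logarithms, and show that the first term is minimax optimal. That term is also the optimal rate for $s=0$. At high signal-to-noise ratio (SNR), the unique components therefore cost nothing.

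They further remark that AJIVE is one-shot, and that it can be distributed and made private. This raises two questions.

- **Length of the messages.** Each party transmits its whole unique subspace to precision $\varepsilon$, only for the server to discard it. Can a one-shot method send less?
- **Accuracy under privacy.** Adding noise to the local projections gives an error that no longer decreases with $\varepsilon$. Can a better one-shot method keep the factor $\varepsilon$, as is possible for a Gaussian mean [JKMW19]?

**Our contributions.** We answer both questions for arbitrary one-shot protocols.

- *Communication.* Error $O(\varepsilon/\sqrt K)$ requires order $n(r+s\log(1/\varepsilon))$ bits per party. A compressed AJIVE attains this, apart from a start-up cost.
- *Privacy.* We determine the number of parties needed under $\alpha$-local privacy, for $\alpha\le1$ and all $r,s$, with no logarithmic gap. For $r=1$ and $u=n/(K\alpha^2)\ll1/(s+1)$, the optimal errors are as follows, up to an additive $\varepsilon^2$ in the upper bounds.

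| unique rank | $s=0$ | $s=1$ | $s\ge2$ |
|---|---|---|---|
| optimal one-shot error | $\varepsilon\sqrt u+e^{-\Theta(1/u)}$ | $\sqrt{\varepsilon u}+u$ | $\sqrt{su}$ |

- *Interaction.* An interactive protocol with one private bit per party attains the first column for every $s$. The losses in the other columns are thus caused by the one-shot restriction.

### 1.1 Related work

**JIVE.** Li and Lyu [LL25] refine the analysis in [YM25] and identify loadings for which the second-order bias of AJIVE persists. Song, Yang and Ma [SYM26] correct this bias for two matrices and obtain the minimax rate for comparable ranks. The lower bounds in [YM25, SYM26] concern a server that sees all the data.

**Distributed and private estimation.** Without unique components, one-shot PCA is studied in [FWWZ19]. A federated version that protects single columns is studied in [LCXZ24]. We protect a party's entire matrix, which is known as user-level local privacy [ALS23]. The closest rates are those of Kent, Berrett and Yu [KBY24] for means, and our column $s=0$ is their analogue for subspaces. Similarly, the term $nr$ in our communication bound is familiar from Gaussian means [BGM+16]. Communication bounds for subspace problems with two players appear in [DKS19, SS24]. To our knowledge, the three privacy regimes and the per-party cost $ns\log(1/\varepsilon)$ are new.

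**The role of interaction.** Interaction is known to help with large-margin classification [DF20], sparse means [ACST22] and quadratic functionals [BRS23]. Here the gap is created by a nuisance subspace whose dimension may be as small as one.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm and $\mathcal O^{n\times r}$ for the matrices with orthonormal columns. For a projection $P$, set $P^\perp=I-P$. A *standard Gaussian* matrix has i.i.d. $N(0,1)$ entries. Mutual information $\mathrm I(\cdot\,;\cdot)$ is in nats. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the misalignment level $\theta$ defined below.

## 2 Background

### 2.1 Observation model

Let $r\ge1$, $s\ge0$ and $m=r+s\le d$. In (1), all noise entries are independent $N(0,\sigma^2)$. Write $A_k^\star=A_k-E_k$. Following [YM25], the parameter space $\Theta$ consists of the signals with $U^\star\in\mathcal O^{n\times r}$, $U_k^\star\in\mathcal O^{n\times s}$ and

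$$U^{\star\top}U_k^\star=0,\qquad \sigma_m(A_k^\star)\ge\sigma_{\min},\qquad \Big\|\frac1K\sum_{k=1}^KU_k^\star U_k^{\star\top}\Big\|\le1-\theta .$$

Set $\varepsilon=\sigma\sqrt n/\sigma_{\min}$ and $P^\star=U^\star U^{\star\top}$. The *error* of $Q\in\mathcal O^{n\times r}$ is $\|QQ^\top-P^\star\|$, and $\eta>0$ denotes the target error. Throughout, $\theta\in(0,1/3]$ is fixed and

$$K\ge2,\qquad m+\log K\le c_0n,\qquad \sigma\sqrt d\le\sigma_{\min},\qquad \varepsilon,\eta\le c_0,\tag{2}$$

where $c_0$ is a sufficiently small constant. We allow $\sigma=0$, and then read $\varepsilon^2\log(1/\varepsilon)$ as zero.

### 2.2 One-shot protocols

A protocol may use the parameters $n,d,K,r,s,\theta,\sigma,\sigma_{\min}$, as well as public and private coins independent of the data. It is *one-shot* if party $k$ computes its message $M_k$ from $A_k$ and the coins alone. The server then outputs $\widehat U\in\mathcal O^{n\times r}$.

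- The protocol is *$\eta$-accurate* if, for every signal in $\Theta$, the error is at most $\eta$ with probability at least $0.9$.
- It is *$\alpha$-private* if $\mathbb P(M_k\in\cdot\mid A_k=A)\le e^\alpha\,\mathbb P(M_k\in\cdot\mid A_k=A')$ for all $k$, all matrices $A,A'$ and all values of the public coins.
- Its *cost* is $B=\sum_k\sup_A\mathbb E[\text{length of }M_k\mid A_k=A]$. Messages are written in prefix-free binary codes that may depend on the public coins. In particular, the coins may silence a party.

### 2.3 AJIVE

Let $P_k$ be the projection onto $\mathrm{col}(A_k^\star)$, and let $\widehat P_k$ be the projection onto the top $m$ left singular vectors of $A_k$. In AJIVE, party $k$ reports $\widehat P_k$, and the server returns the top $r$ eigenvectors of the average report.

## 3 Performance guarantees of one-shot protocols

Define

$$K^\star(\eta)=\frac n{\alpha^2}\Big(r\log\frac1\eta+\frac{r\varepsilon^2}{\eta^2}+\Gamma_s(\eta)\Big),\qquad
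\Gamma_s(\eta)=\begin{cases}0,&s=0,\\ \sqrt r\,(\varepsilon+\eta)/\eta^2,&s=1,\\ s/\eta^2,&s\ge2.\end{cases}$$

**Theorem 1.** *Assume (2), $\alpha\le1$ and $\eta\ge C\varepsilon^2$. If $K\ge CK^\star(\eta)$, then Algorithm 1 is a one-shot, $\alpha$-private and $\eta$-accurate protocol. Each party sends at most one bit.*

The proof is in Appendix B. To describe the algorithm, let $a=\tanh(\alpha/2)$. A party *releases* $x\in[-1,1]$ by sending a random sign with mean $ax$. This is $\alpha$-private because $(1+a)/(1-a)=e^\alpha$.

Let $\delta=C\varepsilon$ be the bound in Lemma 1 below. Put $h_t=\frac\theta4(1-\frac\theta4)^{t-1}$, and let $T$ be the last index with $h_T\ge\eta$. The frequencies are $\tau_0=m^{-1/2}$ and, for $1\le t\le T$,

$$\bar\tau_t=\frac{\sqrt{\theta/(80r)}}{h_t+\delta},\qquad \tau_t=\begin{cases}\bar\tau_t,&s\le1,\\ \min\{\bar\tau_t,s^{-1/2}\},&s\ge2.\end{cases}$$

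The batch sizes are

$$K_0=\Big\lceil \frac{Cnm}{\alpha^2}\Big\rceil,\qquad K_t=\Big\lceil \frac{Cn(1+\tau_t^2)^{s/2}}{(\alpha\tau_th_t)^2}\Big\rceil .$$

**Algorithm 1** (one-shot private estimation).

1. The public coins select disjoint uniformly random batches $\mathcal B_0,\dots,\mathcal B_T$ of these sizes. They also draw independent $\omega_k\sim N(0,I_n)$ and $\phi_k\sim\mathrm{Unif}[0,2\pi)$.
2. Party $k\in\mathcal B_t$ releases $\cos(\tau_t\,\omega_k^\top\widehat P_k\omega_k/2+\phi_k)$. The server sets $\psi_k=2M_ke^{-\mathrm i\phi_k}/a$.
3. The server takes $Q_1$ to be the top $r$ eigenvectors of the average over $\mathcal B_0$ of
$$S_k=\mathrm{Re}\Big[\psi_k\frac{(1-\mathrm i\tau_0)^{m/2+1}}{\mathrm i\tau_0}\Big](\omega_k\omega_k^\top-I).$$
4. For $t=1,\dots,T$, it forms the average $\bar S$ over $\mathcal B_t$ of
$$S_k=\mathrm{Re}\Big[\psi_k\,e^{-\mathrm i\tau_t\|Q_t^\top\omega_k\|^2/2}\,\frac{(1-\mathrm i\tau_t)^{s/2}}{\mathrm i\tau_t}\Big](I-Q_tQ_t^\top)\omega_k\omega_k^\top Q_t,$$
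and lets $Q_{t+1}$ be an orthonormal basis of $\mathrm{col}(Q_t+\bar S)$. The output is $Q_{T+1}$.

Complex powers use the principal branch. The parties never see $Q_t$: the server subtracts the phase of its current estimate after all bits have arrived. In this way it simulates a noisy power iteration [HP14] without interaction. Random-phase features come from [RR07], their one-bit use from [SJ18], and the advance assignment of parties to scales from [JKMW19].

The next guarantee, proved in Appendix C, concerns communication alone.

**Theorem 2.** *Assume (2), $C\varepsilon^2\le\eta\le\varepsilon$ and $K\ge C\varepsilon^2/\eta^2$. There is an $\eta$-accurate one-shot protocol with*

$$B\le Cn\Big[m\log\frac1\varepsilon\,\log n+\Big(r+s\log\frac1\varepsilon\Big)\frac{\varepsilon^2}{\eta^2}\Big].$$

The proof also shows that AJIVE has error $O(\varepsilon/\sqrt K+\varepsilon^2)$ when each report is rounded to $O(nm\log(1/\varepsilon))$ bits.

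## 4 Minimax lower bounds

The following two theorems are our main results. Their proofs are in Appendix D. Neither requires $\eta\gtrsim\varepsilon^2$.

**Theorem 3.** *Assume (2) and $\alpha\le1$. If an $\alpha$-private, $\eta$-accurate one-shot protocol exists, then $K\ge cK^\star(\eta)$.*

**Theorem 4.** *Assume (2). Every $\eta$-accurate one-shot protocol satisfies*

$$B\ge cn\Big[m\log\frac1\eta+\Big(r+s\log\frac1\varepsilon\Big)\frac{\varepsilon^2}{\eta^2}\Big].$$

*If the protocol is $\alpha$-private, for any $\alpha>0$, the same bound holds with $K\alpha$ in place of $B$.*

The hard instances have condition number at most $3$ and satisfy $\|U_j^{\star\top}U_k^\star\|\le1/3$ for $j\ne k$. They lie in the regime where the unique components do not affect the unconstrained rate.

**Three regimes under privacy.** Theorems 1 and 3 identify $K^\star(\eta)$ up to a constant. Solving for $\eta$ gives the table in Section 1. Suppose the columns are local samples, so that $\sigma_{\min}\asymp\sigma\sqrt d$. The leading error then scales as $d^{-1/2}$, $d^{-1/4}$ and $d^0$ in the three regimes. With two unique directions, even noiseless local data do not improve the rate.

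**Why the threshold is two.** The following intuition guides the proof. A party does not know which part of its subspace is shared. The probability of a message, as a function of $U^\star$, is therefore an average over the $m$-dimensional subspaces that contain $U^\star$. Such an average is a Radon transform, and it gains $s/2$ derivatives. Local estimation depends on the first derivative. Rapidly oscillating messages thus help only when $s<2$, and the noise caps their frequency at $1/\varepsilon$.

**Optimality of AJIVE's message.** Take $\eta\asymp\varepsilon/\sqrt K$ in Theorem 4. The average party must send order $n(r+s\log(1/\varepsilon))$ bits. When $s\gtrsim r$, rounded AJIVE is optimal up to a constant factor. This includes the case $s=r$ of the lower bound in [YM25].

## 5 Performance of an interactive protocol

Now let the parties speak in turn, each at most once, with access to the earlier messages. Privacy is required for every value of those messages.

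**Theorem 5.** *Assume (2), $\alpha\le1$ and $\eta\ge C\varepsilon^2$. Suppose*

$$K\ge K_{\mathrm{int}}:=\frac{Cn}{\alpha^2}\Big(m+r\log\frac1\eta+\frac{r\varepsilon^2}{\eta^2}\Big).$$

*There is an $\alpha$-private, $\eta$-accurate protocol with $O(\log(1/\eta))$ rounds, in which at most $K_{\mathrm{int}}$ parties send one bit each.*

The proof is in Appendix B. The unique rank now enters only through a term that does not depend on $\eta$.

For example, take $r=1$, $s=2$, $\alpha=1$ and $\sigma=0$. Then $O(n\log(1/\eta))$ parties suffice with interaction, while one-shot protocols need order $n/\eta^2$. At $\eta=e^{-cn}$ this is an exponential separation.

With $\alpha=1$, Theorem 5 also bounds the total number of bits by $K_{\mathrm{int}}$. Given enough parties, interaction therefore removes the term $ns\log(1/\varepsilon)\,\varepsilon^2/\eta^2$ of Theorem 4.

## 6 Discussion

Well-misaligned unique components are harmless to a server that sees the data, but costly to parties who must summarize their data in one shot. Such parties must pay the full description length of their unique subspaces. Under local privacy they lose half the exponent of the SNR with one unique direction, and all of it with two.

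Several gaps remain. We have not determined the dependence on small $\theta$, or the optimal private rate for large $\alpha$. Our upper bounds use the first stage of AJIVE and stop at its bias $\varepsilon^2$. Finally, the start-up term in Theorem 2 has an extra factor $\log n$, and its encoder and decoder use exhaustive search.

## A Properties of the local SVD

Call a random rank-$m$ projection $\widetilde P_k$ *$\delta$-regular* if two conditions hold:

- $\|\widetilde P_k-P_k\|\le\delta$ almost surely.
- Its law is invariant under conjugation by every orthogonal map that fixes $\mathrm{col}(P_k)$ pointwise.

For such a projection,

$$\widetilde P_k-P_k=H_k+H_k^\top+J_k,\qquad \|H_k\|\le\delta,\qquad\|J_k\|\le\delta^2,\tag{3}$$

where $H_k=P_k^\perp\widetilde P_kP_k$ and $J_k=P_k^\perp\widetilde P_kP_k^\perp-P_k\widetilde P_k^\perp P_k$. Conjugating by $P_k-P_k^\perp$ shows that $H_k$ and $-H_k$ have the same law.

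**Lemma 1.** *There is an event of probability at least $1-CKe^{-n}$, conditional on which the $\widehat P_k$ are independent and $\delta$-regular with $\delta=C\varepsilon$.*

*Proof.* Let $R\in\mathcal O^{d\times m}$ span the row space of $A_k^\star$. Then

$$A_kA_k^\top-\sigma^2(d-m)I=(A_kR)(A_kR)^\top+\Delta,\qquad \Delta=E_k(I-RR^\top)E_k^\top-\sigma^2(d-m)I.$$

By [Ver18, Theorems 4.4.5 and 4.6.1], with probability at least $1-Ce^{-n}$,

$$\|E_kR\|\le C\varepsilon\sigma_{\min},\qquad \|\Delta\|\le C\sigma^2(\sqrt{nd}+n)\le C\varepsilon\sigma_{\min}^2.$$

The first bound gives $\sigma_m(A_kR)\ge\sigma_{\min}/2$ and places the projection onto $\mathrm{col}(A_kR)$ within $C\varepsilon$ of $P_k$. The second bound and the Davis–Kahan theorem then give $\|\widehat P_k-P_k\|\le\delta$.

Condition on the $K$ independent events $\{\|\widehat P_k-P_k\|\le\delta\}$. The law of $A_k$ and the $k$-th event are invariant under the orthogonal maps in question. ∎

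**Lemma 2.** *If $\widetilde P_k$, $k\in\mathcal B$, are independent and $\delta$-regular, then with probability at least $1-2e^{-n}$,*

$$\Big\|\frac1{|\mathcal B|}\sum_{k\in\mathcal B}(\widetilde P_k-P_k)\Big\|\le \frac{C\delta}{\sqrt{|\mathcal B|}}+\delta^2.$$

*Proof.* For a unit vector $y$, the vector $H_ky$ has length at most $\delta$ and is rotationally invariant in a space of dimension $n-m\ge n/2$. For unit $x$, the variable $x^\top H_ky$ is therefore centered, with sub-Gaussian norm at most $C\delta/\sqrt n$. Apply Hoeffding's inequality and a union bound over $1/4$-nets for $x$ and $y$, each of size at most $9^n$. Then use (3). ∎

For a batch $\mathcal B$, put $L_{\mathcal B}=|\mathcal B|^{-1}\sum_{k\in\mathcal B}P_k^\perp$. We have $L_{\mathcal B}U^\star=0$ and $L_{\mathcal B}\preceq I$. Call $\mathcal B$ *good* if $L_{\mathcal B}\succeq\frac\theta2P^{\star\perp}$.

The full set of parties satisfies this inequality with $\theta$ in place of $\theta/2$. The matrix Chernoff bound for sampling without replacement [Tro11, Theorem 2.2] thus gives

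$$\mathbb P(\text{a uniform batch of size }q\text{ is not good})\le ne^{-\theta q/8}.\tag{4}$$

## B Proof of Theorems 1 and 5

All batches have size at least $Cn$, and there are at most $K$ of them. Condition on the event of Lemma 1 and on a choice of batches that are all good. By (4), this excludes probability at most $CKe^{-n}$.

We need two lemmas. The first computes the means of the server's statistics.

**Lemma 3.** *Condition on $\widehat P_k$ and on the earlier batches. In Step 3, $\mathbb ES_k=\widehat P_k$. In Step 4, with $Q=Q_t$, $\tau=\tau_t$ and $N_k=\widehat P_k^\perp Q$,*

$$\mathbb ES_k=-(I-QQ^\top)\,N_k\,w(\tau^2N_k^\top N_k),\tag{5}$$

*where $w(\Sigma)=\det(I+\Sigma)^{-1/2}(I+\Sigma)^{-1}$.*

On positive semidefinite $r\times r$ matrices, both factors of $w$ have norm at most one. Their Lipschitz constants in spectral norm are at most $r/2$ and $1$. Hence

$$w(0)=I,\qquad\|w(\Sigma)-w(\Sigma')\|\le\tfrac{3r}2\|\Sigma-\Sigma'\|.\tag{6}$$

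The second lemma shows that one step reduces the error.

**Lemma 4.** *Let $w$ satisfy (6). Let $Q$ be fixed with error at most $h_t$, and let $\tau\le\bar\tau_t$. Let $\mu$ be the right side of (5), averaged over $\widehat P_k$ and over $k\in\mathcal B_t$. If $Q^\top\bar S=0$ and $\|\bar S-\mu\|\le\theta h_t/16$, then $\mathrm{col}(Q+\bar S)$ has error at most $h_{t+1}$.*

We also use a standard concentration bound. Suppose the $S_k$ are independent, and $x^\top S_ky$ has sub-exponential norm at most $\beta$ for all unit $x,y$. For $|\mathcal B|\ge n$, Bernstein's inequality and the nets of Lemma 2 give

$$\Big\|\frac1{|\mathcal B|}\sum_{k\in\mathcal B}(S_k-\mathbb ES_k)\Big\|\le C\beta\sqrt{\frac n{|\mathcal B|}}\quad\text{with probability at least }1-2e^{-n}.\tag{7}$$

**Initialization.** Since $|\psi_k|=2/a\lesssim1/\alpha$, Step 3 has $\beta\lesssim\sqrt m/\alpha$. By Lemma 3 and (7), its average differs from $I-L_{\mathcal B_0}$ by at most $\delta+C\sqrt{nm/(\alpha^2K_0)}$. The latter matrix has top eigenspace $\mathrm{col}(U^\star)$ and eigengap at least $\theta/2$. By Davis–Kahan, $Q_1$ has error at most $h_1=\theta/4$.

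**Refinement.** The estimate $Q_t$ is independent of batch $t$, and Step 4 has $\beta\lesssim(1+\tau_t^2)^{s/4}/(\alpha\tau_t)$. Our choice of $K_t$ makes (7) at most $\theta h_t/16$. By Lemma 4 and induction, the output has error at most $h_{T+1}<\eta$. The total failure probability is at most $CKe^{-n}\le0.1$.

**Number of parties.** The quantity $(1+\tau_t^2)^{s/2}/\tau_t^2$ is at most

$$\bar\tau_t^{-2}\quad(s=0),\qquad \bar\tau_t^{-2}+\bar\tau_t^{-1}\quad(s=1),\qquad \sqrt e\,(\bar\tau_t^{-2}+s)\quad(s\ge2).$$

Since $\bar\tau_t^{-1}\asymp\sqrt r(h_t+\varepsilon)$, we obtain

$$K_t\lesssim \frac n{\alpha^2}\Big(r+\frac{r\varepsilon^2}{h_t^2}+\Gamma_s(h_t)\Big).$$

The $h_t$ decrease geometrically, so these sizes sum to $O(K^\star(\eta))$. Also $K_0\lesssim K^\star(\eta)$. This proves Theorem 1.

**The interactive protocol.** Keep the initialization. In round $t$ the parties know $Q_t$. Party $k\in\mathcal B_t$ releases $\sin(\bar\tau_t\langle G_k,N_k\rangle)$, where $G_k\in\mathbb R^{n\times r}$ is public and standard Gaussian. The server uses

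$$S_k=-\frac{M_k}{a\bar\tau_t}(I-Q_tQ_t^\top)G_k.$$

Gaussian integration by parts gives (5) with $\tau=\bar\tau_t$ and $w(\Sigma)=e^{-\mathrm{tr}(\Sigma)/2}I$. This $w$ satisfies (6). Now $\beta\lesssim1/(\alpha\bar\tau_t)$, so the batch sizes for $s=0$ suffice for all $t\ge1$. Adding $K_0$ proves Theorem 5. ∎

### B.1 Proof of Lemma 3

Averaging over the released sign and over $\phi_k$ turns $\psi_k$ into $\exp(\mathrm i\tau\omega_k^\top\widehat P_k\omega_k/2)$. For a real symmetric $D$ with eigenvalues $\nu_j$, diagonalization gives

$$\mathbb Ee^{\mathrm i\tau\omega^\top D\omega/2}=\prod_j(1-\mathrm i\tau\nu_j)^{-1/2}=:\chi(D),\qquad
\mathbb E\big[e^{\mathrm i\tau\omega^\top D\omega/2}\omega\omega^\top\big]=\chi(D)(I-\mathrm i\tau D)^{-1}.$$

For $D=\widehat P_k$, we have $\chi(D)=(1-\mathrm i\tau)^{-m/2}$ and $(I-\mathrm i\tau D)^{-1}-I=\frac{\mathrm i\tau}{1-\mathrm i\tau}\widehat P_k$. This proves the first claim.

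For the second, take $D=\widehat P_k-QQ^\top$. Let $\vartheta_1,\dots,\vartheta_r$ be the principal angles between the two subspaces. Apart from zeros, the spectrum of $D$ consists of $s$ ones and the pairs $\pm\sin\vartheta_j$. The eigenvalues of $N_k^\top N_k$ are $\sin^2\vartheta_j$. Therefore

$$\chi(D)=(1-\mathrm i\tau)^{-s/2}\det(I+\tau^2N_k^\top N_k)^{-1/2}.$$

Direct multiplication gives $DQ=-N_k$ and $D^2Q=QN_k^\top N_k$. Using $(I-\mathrm i\tau D)^{-1}=(I+\mathrm i\tau D)(I+\tau^2D^2)^{-1}$, we get

$$(I-QQ^\top)(I-\mathrm i\tau D)^{-1}Q=-\mathrm i\tau(I-QQ^\top)N_k(I+\tau^2N_k^\top N_k)^{-1}.$$

The last two displays yield (5). ∎

### B.2 Proof of Lemma 4

Write $h=h_t$ and $\Phi(N)=N\big(w(\tau^2N^\top N)-I\big)$. The map $\Phi$ is odd. By (6), its Lipschitz constant on $\{\|N\|\le h+\delta\}$ is at most $\frac{9r}2\tau^2(h+\delta)^2\le\theta/16$.

We have $\|P_k^\perp Q\|\le h$, so $\|N_k\|\le h+\delta$ and $\|H_k^\top Q\|\le\delta h$. By (3),

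$$N_k=P_k^\perp Q-H_kQ+F_k,\qquad\|F_k\|\le\delta h+\delta^2\le\theta h/32.$$

The last step uses $\varepsilon\le c_0$ and $h\ge\eta\ge C\varepsilon^2$. The symmetry of $H_k$ gives $\mathbb EH_kQ=\mathbb E\Phi(-H_kQ)=0$. Hence

$$\big\|\mathbb E[N_k+\Phi(N_k)]-P_k^\perp Q\big\|\le\frac{\theta h}{32}+\frac\theta{16}\Big(h+\frac{\theta h}{32}\Big)\le\frac{\theta h}8.$$

With $L=L_{\mathcal B_t}$, it follows that $\bar S$ is within $3\theta h/16$ of $-(I-QQ^\top)LQ$. Put $X=P^{\star\perp}Q$, so that $\|X\|\le h$. Since $LU^\star=0$,

$$P^{\star\perp}\big(Q-(I-QQ^\top)LQ\big)=(I-L)X+XX^\top LX.$$

The batch is good, so this has norm at most $(1-\theta/2)h+h^3$. As $h^2\le\theta/16$, we conclude that $\|P^{\star\perp}(Q+\bar S)\|\le(1-\theta/4)h$. Finally, $Q^\top\bar S=0$ implies $\sigma_r(Q+\bar S)\ge1$. Orthonormalization therefore cannot increase this norm. ∎

## C Proof of Theorem 2

Condition on the event of Lemma 1.

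**Rounding.** Let $\mathcal N$ be a maximal $\varepsilon$-separated set of rank-$m$ projections. The unit spectral-norm ball in $\mathbb R^{n\times p}$ has an $x$-net of size at most $(1+2/x)^{np}$. Applying this to orthonormal bases gives $|\mathcal N|\le(C/\varepsilon)^{nm}$.

Party $k$ conjugates $\mathcal N$ by an independent public Haar rotation. It rounds $\widehat P_k$ to the nearest point $\widetilde P_k$ of the rotated set, breaking ties by index. This operation is equivariant, so the $\widetilde P_k$ are independent and $C\varepsilon$-regular. By Lemma 2 and Davis–Kahan, with probability at least $1-2e^{-n}$, AJIVE applied to the rounded reports of a good batch $\mathcal B$ has error at most

$$C\big(\varepsilon/\sqrt{|\mathcal B|}+\varepsilon^2\big).\tag{8}$$

**Full messages.** A uniform batch of $\min\{K,\lceil C\log n\rceil\}$ parties sends its $\widetilde P_k$ in full. By (4) and (8), with probability at least $0.97$ the server obtains $Q$ with error $O(\varepsilon)$. Then $\|\widetilde P_k^\perp Q\|\le C_1\varepsilon$ for every $k$.

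Any rank-$m$ projection $P$ with $\|P^\perp Q\|\le C_1\varepsilon$ has an orthonormal basis $[Q',Q'']$ with $\|Q'-Q\|\le2C_1\varepsilon$. Indeed, take $Q'$ to be the polar factor of $PQ$. Cover the possible values of $Q'$ and $Q''$ separately at scale $c\varepsilon$. This leaves at most $D_0=C^{nr}(C/\varepsilon)^{ns}$ candidates for each $\widetilde P_k$.

**Hashed messages.** We now use random binning, as in [WZ76]. An independent uniform batch of $\min\{K,\lceil C(\varepsilon^2/\eta^2+\log n)\rceil\}$ parties sends public random hashes of its $\widetilde P_k$. Each hash has $\lceil\log_2D_0\rceil+n$ bits. These parties do not need $Q$, so the protocol is one-shot.

The hash functions are independent of the candidate lists. The server therefore decodes every report, except with probability $K2^{-n}$. It runs AJIVE on this second batch. By (4) and (8), the error is at most $\eta$ with overall probability at least $0.9$. Adding the lengths of the two kinds of messages gives the stated cost. ∎

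## D Proof of Theorems 3 and 4

**Instance construction.** Draw independent standard Gaussian matrices $Y\in\mathbb R^{n\times r}$ and $G_k\in\mathbb R^{n\times s}$, and independent Haar matrices $O_k\in\mathcal O^{m\times m}$. Set

$$X_k=[Y,G_k]\,O_k^\top,\qquad A_k^\star=\frac{2\sigma_{\min}}{\sqrt n}\,[X_k,\ 0].$$

The shared subspace is $\mathrm{col}(Y)$. Given $Y$, the unique subspaces are independent and uniform in its orthogonal complement. By (2) and standard bounds on Gaussian singular values, the following hold together with probability at least $0.9$:

- All singular values of all $X_k$ lie in $[\sqrt n/2,3\sqrt n/2]$. In particular, $\|Y\|\le2\sqrt n$.
- $\|U_j^{\star\top}U_k^\star\|\le1/3$ for all $j\ne k$.

The second property gives $\|U_j^\star U_j^{\star\top}+U_k^\star U_k^{\star\top}\|\le4/3$. Averaging over pairs gives misalignment $1/3$. Thus the signal belongs to $\Theta$ on this event.

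Let $\rho^2=(1+\varepsilon^2/4)^{-1}$. Let $Z_k$ be the first $m$ columns of $A_k$, multiplied by $\rho\sqrt n/(2\sigma_{\min})$. Let $V_k$ be the first $r$ columns of $O_k$, so that $Y=X_kV_k$. Gaussian conditioning shows that, for each $k$,

$$Y=\rho Z_kV_k+\sqrt{1-\rho^2}\,\Xi_k,\tag{9}$$

where $Z_k$ and $\Xi_k$ are standard Gaussian and $Z_k,O_k,\Xi_k$ are independent. The remaining columns of $A_k$ are independent noise. Hence $M_k$ is a randomized function of $Z_k$, and this channel is $\alpha$-private if the protocol is.

For $t\in(0,1]$, define $Y_t=\sqrt{1-t}\,Y+\sqrt t\,Y^\circ$, where $Y^\circ$ is an independent copy of $Y$. Our first lemma is a conditional Fano inequality of the type used in [XR17].

**Lemma 5.** *For every $\eta$-accurate one-shot protocol and every $t\in[100\eta^2,1]$,*

$$\sum_{k=1}^K\mathrm I(Y;M_k\mid Y_t,\text{public coins})\ge\frac{nr}{40}\log\frac t{\eta^2}.$$

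The next two lemmas bound a single summand. In them we fix the public coins and drop the index $k$.

**Lemma 6.** *If $M$ is $\alpha$-private with $\alpha\le1$, then $\mathrm I(Y;M\mid Y_t)\le9\alpha^2\Lambda(t)$, where*

$$\Lambda(t)=\sup_{j\ge1}\ \min\{1,2jt\}\,\rho^{4j}\lambda_j,\qquad\lambda_j=\prod_{i=0}^{j-1}\frac{r+2i}{m+2i}.$$

**Lemma 7.** *Let $b=\mathrm I(M;Z)$. Let $N_\gamma=\sqrt\gamma\,ZV+\Xi$, with $\Xi$ standard Gaussian and independent of $(Z,M,O)$. Then $\mathrm I(M;ZV\mid O)\le rb/m$. Moreover, for $0\le\gamma_1\le\gamma_0<\infty$,*

$$\mathrm I(M;N_{\gamma_0}\mid O)-\mathrm I(M;N_{\gamma_1}\mid O)\le\frac{6rb}{r+s\log(1+\gamma_1)}\,\log\frac{1+\gamma_0}{1+\gamma_1}.$$

**Proof of Theorem 3.** Bernoulli's inequality gives $\rho^{4j}\le\min\{1,2/(j\varepsilon^2)\}$. For every $s$, this yields

$$\Lambda(1)\le1,\qquad\Lambda(t)\le4t/\varepsilon^2.$$

If $s=1$, the inequality $x/(x+1)\le\sqrt{x/(x+2)}$ telescopes to $\lambda_j\le\sqrt{r/(2j)}$. Using either $\min\{1,2jt\}\le\sqrt{2jt}$ or $\rho^{4j}\le\sqrt{2/(j\varepsilon^2)}$, we get

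$$\Lambda(t)\le\min\{\sqrt{rt},\ 2t\sqrt r/\varepsilon\}.$$

Now let $s\ge2$. The expression $(\lambda_j^{-1}-1)/s$ is a polynomial in $s$ with nonnegative coefficients, and it equals $j/r$ at $s=2$. Thus $j\lambda_j\le r/s$, and

$$\Lambda(t)\le2tr/s.$$

Lemmas 5 and 6 give $K\alpha^2\Lambda(t)\gtrsim nr\log(t/\eta^2)$. The choice $t=1$ yields the logarithmic term of $K^\star(\eta)$. The choice $t=100\eta^2$ yields each of the other terms. ∎

**Proof of Theorem 4.** Let $b_k=\mathrm I(M_k;Z_k\mid\text{public coins})$. The source coding inequality gives $\sum_kb_k\le B$, and privacy gives $b_k\le\alpha$. The bounds in Lemma 7 are linear in $b$, so we may average them over the public coins.

Since $O_k$ is independent of $(Y,Y_t)$,

$$\mathrm I(Y;M_k\mid Y_t)\le\mathrm I(Y;M_k\mid Y_t,O_k)=\mathrm I(M_k;Y\mid O_k)-\mathrm I(M_k;Y_t\mid O_k).\tag{10}$$

The right side is at most $rb_k/m$. Lemma 5 with $t=1$ gives $\sum_kb_k\gtrsim nm\log(1/\eta)$. If $\eta>\varepsilon$, this already proves the theorem, because $x^2\log(1/x)$ increases on $(0,c_0]$.

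Suppose $\eta\le\varepsilon$, and take $t=100\eta^2$. By (9), $Y$ and $Y_t$ are rescaled channel outputs $N_{\gamma_0}$ and $N_{\gamma_1}$, with

$$\frac1{1+\gamma_0}=1-\rho^2,\qquad\frac1{1+\gamma_1}=1-\rho^2+\rho^2t\le101\varepsilon^2\le\varepsilon.$$

In particular, $(1+\gamma_0)/(1+\gamma_1)=1+400\eta^2/\varepsilon^2$. By Lemma 7, the right side of (10) is at most

$$\frac{2400\,rb_k}{r+s\log(1/\varepsilon)}\cdot\frac{\eta^2}{\varepsilon^2}.$$

Lemma 5 now gives the second term of the theorem. ∎

### D.1 Proof of Lemma 5

With probability at least $1/2$,

$$\|(I-\widehat U\widehat U^\top)Y\|_{\mathrm F}^2\le4nr\eta^2.\tag{11}$$

Consider the law under which $Y$ and $\widehat U$ are conditionally independent given $Y_t$ and the public coins, with the same conditional marginals. Under this law, and given also $\widehat U$, the matrix in (11) is a shifted isotropic Gaussian. It has variance $t$ in a space of dimension $p=(n-r)r\ge nr/2$.

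Its density is at most $(2\pi t)^{-p/2}$. A ball of radius $R$ has volume at most $(2\pi eR^2/p)^{p/2}$. So (11) has probability at most $(22\eta^2/t)^{nr/4}$ under this second law. Data processing for relative entropy gives

$$\mathrm I(Y;M_1,\dots,M_K\mid Y_t,\text{public coins})\ge\frac{nr}8\log\frac t{22\eta^2}-\log2\ge\frac{nr}{40}\log\frac t{\eta^2}.$$

The messages are independent given $Y$, $Y_t$ and the public coins. The left side is therefore at most the sum in the lemma. ∎

### D.2 Proof of Lemma 6

We first bound the operator $\mathcal Rf(Y)=\mathbb E[f(Z)\mid Y]$. It is a Gaussian version of the Radon transform between Grassmannians, whose spectral analysis is classical [Gri86].

**Claim.** *The operator $\mathcal R$ preserves Hermite degree. It vanishes in odd degrees, and its squared norm in degree $2j$ is at most $\rho^{4j}\lambda_j$.*

By (9), for any fixed $F\in\mathbb R^{n\times m}$,

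$$\mathbb E\big[e^{\langle F,Z\rangle-\|F\|_{\mathrm F}^2/2}\mid Y,V\big]=e^{\langle\rho FV,Y\rangle-\|\rho FV\|_{\mathrm F}^2/2}.$$

These exponentials generate the Hermite polynomials, and $V$ is independent of $Y$. Identify the Hermite polynomials of degree $\ell$ isometrically with symmetric $\ell$-tensors. Then $\mathcal R$ acts as $\rho^\ell$ times the identity on the row indices and $\mathbb E(V^\top)^{\otimes\ell}$ on the column indices.

The map $\mathbb E(V^\top)^{\otimes\ell}$ is $\mathbb E(O^\top)^{\otimes\ell}$ followed by restriction of every index to $\{1,\dots,r\}$. The first map is the orthogonal projection onto the orthogonally invariant tensors in $(\mathbb R^m)^{\otimes\ell}$. We use the following published facts [CM09, ZJ10].

> There are no nonzero invariant tensors for odd $\ell$. For $\ell=2j$, they are spanned by the products of Kronecker deltas indexed by the pairings of $\{1,\dots,2j\}$. The Gram matrix of these tensors in dimension $x$ is
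> $$\mathcal G_x=\sum_{\mu\vdash j}\ \prod_{(p,q)\in\mu}(x+2q-p-1)\ \Pi_\mu .$$
> Here $(p,q)$ is the box in row $p$ and column $q$ of the partition $\mu$. The $\Pi_\mu$ are mutually orthogonal projections that do not depend on $x$.

Restriction sends each pairing tensor in dimension $m$ to the same pairing tensor in dimension $r$. It therefore suffices to show $\mathcal G_r\preceq\lambda_j\mathcal G_m$.

If $\mu$ has more than $r$ rows, the box $(r+1,1)$ makes the eigenvalue of $\mathcal G_r$ zero. Otherwise all factors are positive. List the boxes row by row. The $i$-th box has $z=2q-p-1\le2(i-1)$, and $(r+z)/(m+z)$ is nondecreasing in $z$. The ratio of the two eigenvalues is thus at most $\lambda_j$. This proves the claim.

We finish with a $\chi^2$ bound, as is usual for private channels [DJW18]. Expanding a channel by degree to obtain one-shot lower bounds is also the approach of [ACST22].

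Let $\nu$ be the law of $M$, and let $f_M(Z)$ be the density of the channel with respect to $\nu$. Privacy gives $e^{-\alpha}\le f_M\le e^\alpha$. Put $g=\mathcal Rf_M$ and $g_t=\mathbb E[g(Y)\mid Y_t]$, with the message value held fixed. Then

$$\mathrm I(Y;M\mid Y_t)=\int\mathbb E\Big[g\log\frac g{g_t}\Big]d\nu\le\int\mathbb E\frac{(g-g_t)^2}{g_t}\,d\nu\le e^\alpha\int\mathbb E(g-g_t)^2\,d\nu.$$

Write $g^{(\ell)}$ for the Hermite components of $g$. Conditioning on $Y_t$ multiplies the norm of $g^{(\ell)}$ by $(1-t)^{\ell/2}$. By the claim,

$$\mathbb E(g-g_t)^2=\sum_{\ell\ge1}\big(1-(1-t)^\ell\big)\|g^{(\ell)}\|_{L^2}^2\le\Lambda(t)\,\mathrm{Var}\,f_M(Z)\le\Lambda(t)(e^\alpha-1)^2.$$

Finally, $e^\alpha(e^\alpha-1)^2\le9\alpha^2$ for $\alpha\le1$. ∎

### D.3 Proof of Lemma 7

The idea is that the message must serve every direction $V$. By tilting $V$ toward the unique directions, we show that fine information about $ZV$ forces information about those directions at every coarser scale. This resembles the augmented indexing argument in communication complexity [MNSW98].

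Write $o_i$ for the columns of $O$, and set $z_i=Zo_i$. The $z_i$ are independent standard Gaussian vectors, independent of $O$. Multiplying $O$ on the right by a fixed orthogonal matrix preserves both its $\sigma$-field and the law of $(Z,M,O)$. All quantities below are therefore invariant under relabelling the $z_i$.

We use three facts.

**(a)** The increments $\mathrm I(M;z_i\mid O,z_1,\dots,z_{i-1})$ sum to $b$. They are nondecreasing in $i$, by independence and relabelling. Consequently,

$$\mathrm I(M;ZV\mid O)\le\frac{rb}m,\qquad\mathrm I(M;z_1,z_{r+1}\mid O,z_2,\dots,z_r)\le\frac{2b}{s+1}\quad(s\ge1).\tag{12}$$

This proves the first assertion of the lemma.

**(b)** If $W$ has i.i.d. $N(0,v)$ entries and is independent of a variable $\mathcal S$, then

$$\mathbb E\|\mathbb E[W\mid M,\mathcal S]\|_{\mathrm F}^2\le2v\,\mathrm I(M;W\mid\mathcal S).$$

Indeed, a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2v)$ from $N(0,vI)$.

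**(c)** Let $W$ be standard Gaussian and independent of $\mathcal S$. Let $\Xi$ be standard Gaussian and independent of $(W,M,\mathcal S)$. Put $R_x=\sqrt xW+\Xi$ and $\zeta_x=(\sqrt x\,\Xi-W)/\sqrt{1+x}$. Then $\zeta_x$ is standard Gaussian and independent of $(R_x,\mathcal S)$, and

$$\mathrm I(M;R_\gamma\mid\mathcal S)=\frac12\int_0^\gamma\mathbb E\|\mathbb E[\zeta_x\mid M,\mathcal S,R_x]\|_{\mathrm F}^2\,\frac{dx}{1+x}.$$

To see this, write the left side as $\mathrm I(W;R_\gamma\mid\mathcal S)-\mathrm I(W;R_\gamma\mid M,\mathcal S)$. By the I-MMSE formula [GSV05], each term is half the integral over $[0,\gamma]$ of the corresponding minimum mean squared error for $W$. Subtract, using $W-\mathbb E[W\mid\mathcal S,R_x]=-\zeta_x/\sqrt{1+x}$.

**Reduction to one column.** Apply (c) with $W=ZV$ and $\mathcal S=O$. Let $\zeta$ be the first column of $\zeta_\gamma$, and set

$$D(\gamma)=\mathbb E\|\mathbb E[\zeta\mid M,O,N_\gamma]\|^2.$$

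By symmetry of the columns, the difference in the lemma equals $\frac r2\int_{\gamma_1}^{\gamma_0}D(\gamma)\,\frac{d\gamma}{1+\gamma}$. It suffices to prove

$$D(\gamma)\le\frac{12b}{r+s\log(1+\gamma)}.\tag{13}$$

By (b) and (12),

$$rD(\gamma)\le2\,\mathrm I(M;\zeta_\gamma\mid O,N_\gamma)\le2\,\mathrm I(M;ZV\mid O)\le2rb/m.\tag{14}$$

This gives (13) when $s=0$ or $\gamma\le1$. Assume from now on that $s\ge1$ and $\gamma>1$.

**Tilting.** Fix $x\in[1,\gamma]$, and choose $\varphi\in(0,\pi/2]$ with $\sin^2\varphi=x/\gamma$. Replace the first column of $V$ by $v=o_1\cos\varphi+o_{r+1}\sin\varphi$. This amounts to a fixed rotation of $O$, so $D(\gamma)$ is unchanged.

Let $\xi$ be the first column of $\Xi$. The first column of $N_\gamma$ is now

$$y=\sqrt\gamma\cos\varphi\;z_1+(\sqrt x\,z_{r+1}+\xi).$$

The other columns, denoted $N_-$, are noisy versions of $z_2,\dots,z_r$. We compare

$$\zeta=\frac{\sqrt\gamma\,\xi-Zv}{\sqrt{1+\gamma}}\qquad\text{and}\qquad\zeta'=\frac{\sqrt x\,\xi-z_{r+1}}{\sqrt{1+x}}.$$

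Both are uncorrelated with $N_\gamma$, so the pair $(\zeta,\zeta')$ is independent of $(O,N_\gamma)$. Their coordinatewise correlation is

$$\sqrt{\frac x{1+x}}\,\sqrt{\frac{1+\gamma}\gamma}\ \ge\ 1-\frac1{2x}.$$

Thus $\zeta-\zeta'$ has i.i.d. Gaussian entries of variance at most $1/x$.

The pair $(\zeta-\zeta',y)$ is a function of $(z_1,z_{r+1},\xi)$. The chain rule, data processing and (12) give

$$\begin{aligned}\mathrm I(M;\zeta-\zeta'\mid O,N_\gamma)&\le\mathrm I(M;z_1,z_{r+1}\mid O,N_-)=\mathrm I(M,N_-;z_1,z_{r+1}\mid O)\\&\le\mathrm I(M,z_2,\dots,z_r;z_1,z_{r+1}\mid O)\le\frac{2b}s.\end{aligned}$$

By (b),

$$\mathbb E\|\mathbb E[\zeta-\zeta'\mid M,O,N_\gamma]\|^2\le\frac{4b}{sx}.\tag{15}$$

**Summing over scales.** Apply (c) again, with $W=[z_{r+1},\dots,z_m]$ and $\mathcal S=(O,z_1,\dots,z_r)$. Use a noise matrix whose first column is $\xi$ and whose other columns are fresh. The first column of the resulting $\zeta_x$ is $\zeta'$. Set

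$$D'(x)=\mathbb E\|\mathbb E[\zeta'\mid M,\mathcal S,R_x]\|^2.$$

By (c) and symmetry of the $s$ columns,

$$\int_0^\infty D'(x)\,\frac{dx}{1+x}\le\frac{2b}s.\tag{16}$$

The matrix $N_\gamma$ is a function of $\mathcal S$, $R_x$ and the last $r-1$ columns of the original $\Xi$. Those columns are independent of $(M,\mathcal S,R_x,\zeta')$. Jensen's inequality therefore gives $\mathbb E\|\mathbb E[\zeta'\mid M,O,N_\gamma]\|^2\le D'(x)$. Together with (15),

$$D(\gamma)\le2D'(x)+\frac{8b}{sx}\qquad\text{for every }x\in[1,\gamma].$$

Integrate against $dx/(1+x)$ over $[1,\gamma]$ and use (16):

$$sD(\gamma)\log\frac{1+\gamma}2\le(4+8\log2)\,b\le10b.$$

Add the inequality $mD(\gamma)\le2b$ from (14). Since $m+s\log\frac{1+\gamma}2\ge r+s\log(1+\gamma)$, we obtain (13). ∎
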